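# On Dimension-free Covers of Quantum Hypergraphs and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum hypergraph is a finite family of $d\times d$ matrices $0\preceq M_e\preceq I$, and a cover is a selection of them whose sum dominates $I$. Matrix Chernoff bounds show that the cover number exceeds the fractional cover number by a factor of at most about $\ln d$. We ask what replaces $\ln d$ when every edge has trace at most $r$, and we show that the answer is $\ln r+O(\ln\ln r)$. More precisely, if $r\ge1$ and the probabilities $p_e$ satisfy $\sum_e p_eM_e\succeq(\ln r+\ln(1+\ln r)+20)I$, then some random set of edges has marginals exactly $p_e$ and is always a cover. The classical set cover bound therefore extends to noncommuting matrices, with arbitrary costs and with the same leading constant. The proof combines a dimension-free tail bound in the semidefinite order with a barrier for products of contractions whose averaged evolution is linear. We also give a bound for multiple covers that interpolates between the matrix Chernoff and Batson–Spielman–Srivastava bounds, and we show that the worst ratio for $r\le1$ is exactly $(1+\sqrt r)^2$. In optimization, we obtain a polynomial-time rounding algorithm for integer covering semidefinite programs.

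**Index Terms.** Quantum hypergraph, dimension-free, cover number, random matrix, barrier method, semidefinite program

## I. Introduction

A quantum hypergraph $G=(\mathcal V,\mathcal E)$ consists of the space $\mathcal V=\mathbb C^d$ and finitely many edges $e\in\mathcal E$, each carrying a matrix $0\preceq M_e\preceq I$. A *cover* is a vector $z$ of nonnegative integers with
$$\sum_e z_eM_e\succeq I. \tag{1}$$
A *fractional cover* is a nonnegative real solution of (1). The least total weights of the two kinds of solution are $\mathrm{cov}(G)$ and $\mathrm{cov}_f(G)$. As in the sampling arguments of [1]–[3], an edge may be repeated, since otherwise a cover need not exist. The problem arises in several fields:

- In quantum information, Ahlswede and Winter [2] introduced it in their work on identification via quantum channels.
- In theoretical computer science, diagonal projections give set cover, and diagonal matrices give covering integer programs. Wigderson and Xiao [3] gave a deterministic algorithm for the matrix problem.
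- In optimization, rank-one versions occur in experimental design [4] and spectral network design [5].

Zhang, Hsieh and Tao [1, Section VIII] proposed to analyze covers without reference to the dimension $d$. Their covering theorem assumes $\mathrm{cov}_f(G)\le K/(6\lceil K/2\rceil)\le1/3$. Since $\mathrm{cov}_f(G)\ge1$ always holds, the matter remains open, and we use no result of [1].

For ordinary hypergraphs there is a classical dimension-free answer. If every edge has at most $r$ vertices, then $\mathrm{cov}\le(1+\ln r)\,\mathrm{cov}_f$, by theorems of Lovász [6] and, with costs, Chvátal [7]. Chen, Harris and Srinivasan [8] extended this to diagonal matrices of trace at most $r$, and Chekuri and Quanrud [9] obtained the factor $\ln r+\ln\ln r+O(1)$ in that setting. It is thus natural to ask for the value of
$$g(r):=\sup\left\{\frac{\mathrm{cov}(G)}{\mathrm{cov}_f(G)}:\ \operatorname{tr}M_e\le r\text{ for all }e\right\}, \tag{2}$$
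where the dimension is arbitrary.

Three existing methods bear on this question.

1. *Independent sampling.* The bound of [2] is $\mathrm{cov}\le1+8\ln d\cdot\mathrm{cov}_f$. By Tropp's inequality [10], $K$ samples have sum at least $mI$ with positive probability once
$$K>\frac{\theta m+\ln d}{1-\mathrm e^{-\theta}}\,\mathrm{cov}_f\quad\text{for some }\theta>0. \tag{3}$$
For $m=1$ this gives the factor $\ln d+\ln\ln d+O(1)$, which depends on the dimension.

2. *Resolvent barriers.* The method of Batson, Spielman and Srivastava [11], extended to higher rank in [12], selects $O(d+\mathrm{cov}_f)$ edges. This gives only $g(r)=O(r)$ for $r\ge1$.

3. *Higher-rank Kadison–Singer theorems.* Suppose that $\sum_iA_i=I$, $0\preceq A_i\preceq\varepsilon I$ and $\operatorname{rank}A_i\le r$. Kathuria [13] and Song and Yue [14] recently found signings of discrepancy $O(\sqrt{\varepsilon\log 2r})$, and the proof in [15] gives $5\sqrt{\varepsilon\log_2 2r}$. Repeated halving then yields $\mathrm{cov}\le C\ln(2r)\,\mathrm{cov}_f$. This is the closest earlier result that we know. It requires bounded rank rather than bounded trace. Its constant is also large, because a halving step gives no information once $1/\varepsilon<25\log_2 2r$.

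The classical proofs do not transfer directly either. They repair an uncovered vertex with one more edge, whereas a deficient direction of a matrix sum may have a small overlap with every edge.

### A. Overview of Main Results

For $r\ge1$, put
$$\alpha(r):=\ln r+\ln(1+\ln r)+20. \tag{4}$$
We prove that, for all large $r$,
$$\ln r-\ln\ln\ln r-8\ \le\ g(r)\ \le\ \alpha(r).$$
The upper bound holds for every $r\ge1$ and has three further features.

1. It comes from a rounding theorem with exact marginals and no failure probability, so it holds for arbitrary edge costs.
2. The largest trace may be replaced by an average trace. In particular, $r$ may be replaced by $\max\{1,d/\mathrm{cov}_f\}$.
3. It is algorithmic, and it matches the bound of [9] for diagonal matrices up to the additive constant.

Section II develops the tools, and Section III states the main results. Section IV applies them to integer covering programs, and Section V concludes. All proofs are in the appendix.

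## II. Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $c(\mathcal C)=\sum_{e\in\mathcal C}c_e$ for the cost of a set of edges. Edges of weight zero are always discarded.

Given a fractional cover $w$, put
$$\Sigma=\sum_ew_eM_e\succeq I,\qquad r_e=\operatorname{tr}(\Sigma^{-1}M_e).$$
Then $r_e\le\operatorname{tr}M_e$ and $\sum_ew_er_e=d$. Replacing $M_e$ by $\Sigma^{-1/2}M_e\Sigma^{-1/2}$ gives a quantum hypergraph with $\sum_ew_eM_e=I$ and $\operatorname{tr}M_e=r_e$. We call this the *normalized* case. A lower bound $mI$ in the normalized case is a lower bound $m\Sigma\succeq mI$ in the original one.

### A. Residuals

The following notion plays the role of the set of uncovered vertices.

**Definition II.1.** A $d\times d$ matrix $R$, not necessarily Hermitian, is a *residual* for $Y\succeq0$ if
$$\|Ry-x\|^2\le\|y-x\|^2+x^*Yx\quad\text{for all }x,y\in\mathbb C^d. \tag{5}$$

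**Lemma II.1.**

(a) A residual for $Y$ has norm at most $1$, and it is a residual for every $Y'\succeq Y$.

(b) If $R_i$ is a residual for $Y_i$ for $i=1,2$, then $R_2R_1$ is a residual for $Y_1+Y_2$.

(c) If a random $R$ is a residual for a random integrable $Y$, then $\mathbb ER$ is a residual for $\mathbb EY$.

(d) If $0\preceq A\preceq I$, then $I-A$ is a residual for $A$. If $H\succeq0$, then $\mathrm e^{-H}$ is a residual for $H$.

(e) If $Y$ has a residual of norm at most $\gamma$, then $Y\succeq\frac{1-\gamma}{1+\gamma}I$.

Inequalities of the form (5) are familiar from the analysis of the LMS algorithm [16]. Part (e) is a relative of the quantum union bound [17].

### B. A Dimension-free Tail Bound

For an integer $n\ge1$ and a Poisson variable $N$ of mean $L$, define
$$\rho_n(L):=\mathbb E(1-N/n)_+. \tag{6}$$
Thus $\rho_1(L)=\mathrm e^{-L}$ and $\rho_2(L)=(1+L/2)\mathrm e^{-L}$.

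**Proposition II.1.** Suppose that $\sum_ew_eM_e=I$ and $0\le Lw_e\le1$ for all $e$. Let $\mathcal C_0$ contain each edge $e$ independently with probability $Lw_e$. Then $\frac1n\sum_{e\in\mathcal C_0}M_e$ has a residual $R_0=R_0(\mathcal C_0)$ with
$$\mathbb E\,R_0R_0^*\preceq\rho_n(L)\,I. \tag{7}$$

This is an operator form of the Poisson estimate for a single vertex. It holds in the semidefinite order, so it can be tested against any matrix of costs. The case $n=1$ rests on the mean-square decay of the randomized Kaczmarz method [18].

### C. Barriers

For $0\preceq Z\prec I$, let $h(Z)=Z(I-Z)^{-1}$. Given $Q=h(Z)$ and $0\preceq A\preceq I$, define
$$Q_A:=h\big((I-A)Z(I-A)\big),\qquad \Gamma_A(Q):=AQA-AQ-QA-QAQ. \tag{8}$$

**Lemma II.2 (Linearization).** There are matrices $0\preceq A^{(j)}\preceq A$ and numbers $q_j\ge0$, for $1\le j\le d$, such that $\sum_jq_j=\operatorname{tr}AQ$ and
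$$(Q_A-Q)+\sum_jq_j\,(Q_{A^{(j)}}-Q)\preceq\Gamma_A(Q). \tag{9}$$

This lemma is the key step. If $\sum_ea_eA_e=I$, then the only nonlinear term of $\sum_ea_e\Gamma_{A_e}(Q)$ is $-Q^2$. It will cancel the term $+Q^2$ produced by moving the barrier.

Weighting an edge by its leverage with respect to a barrier comes from [11] and its randomized versions [19], [20]. The new point is to apply the barrier to a product and to split each edge into the pieces $A^{(j)}$, which makes the cancellation hold as a matrix inequality.

The last tool turns a bound on a derivative into a selection of edges. Consider a state that evolves deterministically during $[0,T]$. At any time it may also be changed instantly by a *purchase*, whose cost is at least a fixed $c_0>0$. Let $\Phi\in[0,\infty]$ be a function of the time and the state. Assume that, along the evolution without purchases, $\Phi$ is continuous, and differentiable wherever it is finite. Call a purchase *profitable* if it lowers $\Phi$ by at least its cost.

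**Lemma II.3 (Descent).** Let $b>0$. Suppose that the initial value $\Phi_0$ is finite, and that $\dot\Phi<b$ whenever $\Phi$ is finite and no purchase is profitable. Then some finite schedule of purchases, of total cost at most $\Phi_0+bT$, leaves $\Phi$ finite at time $T$.

## III. Main Results

### A. Dimension-free Rounding

We begin with a master bound.

**Proposition III.1.** Let $w$ be a fractional cover. Let $n\ge1$ be an integer, let $0<m<n$ and $s>0$, and let $L\ge0$ satisfy $Lw_e\le1$ for all $e$. Put
$$T=\ln(1+s)+2\ln\frac{n+m}{n-m}.$$
Then there is a random set $\mathcal C\subseteq\mathcal E$ that always satisfies
$$\sum_{e\in\mathcal C}(1+nTw_e)M_e\succeq m\Sigma, \tag{10}$$
and whose marginals satisfy
$$\mathbb P\{e\in\mathcal C\}\le w_e\Big(L+nT+\frac Ts\,\rho_n(L)\,r_e\Big). \tag{11}$$

The choice $n=2$, $m=3/2$, $s=1$ leads to the main theorem.

**Theorem III.1.** Let $r\ge1$, and suppose that $\operatorname{tr}M_e\le r$ for all $e$. If the numbers $p_e\in[0,1]$ satisfy
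$$\sum_ep_eM_e\succeq\alpha(r)I,$$
then there is a random set $\mathcal C\subseteq\mathcal E$ such that $\mathbb P\{e\in\mathcal C\}=p_e$ for every $e$, and
$$\sum_{e\in\mathcal C}M_e\succeq I\quad\text{with probability one}.$$

No edge is repeated here. For general weights we obtain the following.

**Corollary III.1.** Let $w$ be a fractional cover.

(a) If $r\ge1$ and $\operatorname{tr}M_e\le r$ for all $e$, then there is a random cover $z$ with $\mathbb Ez=\alpha(r)w$, in which each $z_e$ is the floor or the ceiling of $\alpha(r)w_e$. In particular, $g(r)\le\alpha(r)$.

(b) Let $c\ge0$ be costs with $c\cdot w>0$, and put $\bar r=\max\{1,\sum_ec_ew_er_e/(c\cdot w)\}$. Then some cover costs at most $\alpha(\bar r)\,c\cdot w$.

(c) Every quantum hypergraph with a fractional cover satisfies
$$\mathrm{cov}(G)\le\alpha\big(\max\{1,\,d/\mathrm{cov}_f(G)\}\big)\,\mathrm{cov}_f(G).$$

**Remark III.1.** Proposition III.1 also contains the classical bound. For an ordinary hypergraph, (10) with any $m>0$ makes $\mathcal C$ a cover. Take $n=1$, $L=\ln r$ and $m=s^2$, and split the edges into parallel copies so that $Lw_e\le1$. As $s\to0$, the bound (11) on the factor tends to $1+\ln r$.

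### B. Multiple Covers

For unit costs, a related barrier handles every demand $m$.

**Theorem III.2.** Let $w$ be a fractional cover of total weight $\tau$. For all $m,\theta,\epsilon>0$, there are integers $z_e\ge0$ with $\sum_ez_eM_e\succeq mI$ and
$$\sum_ez_e\le\Big(\theta m+\ln\big(1+\tfrac1\epsilon\big)\Big)\Big(\frac{\tau}{1-\mathrm e^{-\theta}}+\epsilon d\Big). \tag{12}$$

Two choices of the parameters relate (12) to the earlier bounds.

1. If $\operatorname{tr}M_e\le r$, then $d\le r\tau$. For $r\to\infty$, the choice $\epsilon=1/(r\ln r)$ gives (3), up to a factor $1+o(1)$, with $\ln r$ in place of $\ln d$. This holds uniformly in $m$ and $\theta$.

2. Put $\epsilon=1/(a\theta)$ with $a=\sqrt{md/\tau}$, and let $\theta\to0$. The result is a bound of the kind given by the lower barrier of [11]:
$$\sum_ez_e\le(m+a)(\tau+d/a)=\big(\sqrt{m\tau}+\sqrt d\big)^2. \tag{13}$$

The potential behind (12) is the trace of a Bose–Einstein operator. Such operators were used in [21] to regularize semidefinite programs.

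### C. Lower Bounds

**Theorem III.3.**

(a) For all sufficiently large $r$, we have $g(r)\ge\ln r-\ln\ln\ln r-8$.

(b) For $0<r\le1$, we have $g(r)=(1+\sqrt r)^2$.

Part (a) is a variant of the usual random construction for set cover. Together with Corollary III.1, it gives
$$g(r)=\ln r+O(\ln\ln r).$$
Part (b) is a one-sided counterpart of lower bounds for spectral sparsifiers [22]. It gives $g(1)=4$, so the bound $1+\ln r$ itself fails for quantum hypergraphs, already for rank-one projections.

## IV. Applications in Integer Covering Programs

Let $0\preceq F_e\preceq F$ be $d\times d$ matrices, and let $c\ge0$. Consider the program
$$\min\ c\cdot z\quad\text{subject to}\quad\sum_ez_eF_e\succeq F,\qquad z\in\mathbb Z_{\ge0}^{\mathcal E}. \tag{14}$$
We count arithmetic operations, exponentials, logarithms, Hermitian eigendecompositions and biased coin flips at unit cost. The pseudoinverse of $F$ is denoted by $F^\dagger$.

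**Theorem IV.1.** Suppose that $\operatorname{tr}(F^\dagger F_e)\le r$ for all $e$, where $1\le r\le d$. There is a randomized algorithm that, given a real feasible solution $w\ge0$ of (14), always returns an integer feasible solution $z$, with
$$z_e\le\lceil\alpha(r)w_e\rceil\quad\text{and}\quad\mathbb E\,c\cdot z\le\alpha(r)\,c\cdot w.$$
The number of operations is polynomial in $d$, $|\mathcal E|$ and $\sum_ew_e$.

Set cover with sets of size at most $r$ is a special case of (14), and it is NP-hard to approximate within $\ln r-O(\ln\ln r)$ [23]. The ratio in Theorem IV.1 is within an additive $O(\ln\ln r)$ of that threshold.

As an example, let $F$ be the Laplacian of a target network. Let each $F_e\preceq F$ be the Laplacian of a bundle of links that touches at most $r+1$ vertices and must be bought as a whole. Then $\operatorname{tr}(F^\dagger F_e)\le\operatorname{rank}F_e\le r$. Theorem IV.1 gives a network that spectrally dominates the target, at expected cost at most $\alpha(r)$ times the fractional optimum, whatever the number of vertices.

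## V. Conclusion

We have shown that the ratio between the cover number and the fractional cover number of a quantum hypergraph is governed by the traces of its edges, with the same leading term $\ln r$ as for ordinary hypergraphs. The upper bound holds with arbitrary costs and is achieved by an efficient algorithm.

Two questions are not settled here. The first is the second-order term of $g(r)$, which we place only between $-\ln\ln\ln r$ and $\ln\ln r$, up to additive constants. The second is whether Theorem III.2 holds with arbitrary costs.

## Appendix

### A. Proof of Lemma II.1

Taking $x=0$ in (5) gives $\|R\|\le1$, and monotonicity in $Y$ is clear. This proves (a). Applying (5) twice proves (b). Part (c) is Jensen's inequality, since $\|Ry-x\|^2-x^*Yx$ is convex in $(R,Y)$.

For (d), diagonalize $A$. For an eigenvalue $\mu\in[0,1]$ and scalars $x,y$, convexity gives
$$|(1-\mu)y-x|^2\le(1-\mu)|y-x|^2+\mu|x|^2.$$
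Summing over the coordinates proves the first claim. The second follows by taking $A=I-\mathrm e^{-H}\preceq H$.

For (e), let $x$ be a unit vector and put $y=x/(1+\gamma)$. Then $\|Ry-x\|\ge1/(1+\gamma)$ and $\|y-x\|=\gamma/(1+\gamma)$. Hence (5) gives $x^*Yx\ge(1-\gamma^2)/(1+\gamma)^2$. ∎

### B. Proof of Proposition II.1

Let $S(y_1,\dots,y_n)=(0,y_1,\dots,y_{n-1})$ be the shift on $\mathbb C^n$, and let $\mathbf 1=(1,\dots,1)$. On $\mathbb C^n\otimes\mathbb C^d$, define
$$N_e=I\otimes(I-M_e)+S\otimes M_e.$$
We claim that, for all vectors $x,y$ and all $n\times n$ matrices $D\succeq0$,
$$\|N_ey-\mathbf 1\otimes x\|^2\le\|y-\mathbf 1\otimes x\|^2+x^*M_ex, \tag{15}$$
$$N_e(D\otimes I)N_e^*\preceq D\otimes(I-M_e)+SDS^*\otimes M_e. \tag{16}$$

Diagonalizing $M_e$ reduces both claims to $d=1$, where $N_e=(1-\mu)I+\mu S$. Then (15) follows by convexity from
$$\|Sy-x\mathbf 1\|^2=|x|^2+\sum_{j<n}|y_j-x|^2.$$
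The right side of (16) minus its left side is $\mu(1-\mu)(I-S)D(I-S)^*\succeq0$.

Let $\tau=\sum_ew_e\ge1$. Draw a Poisson number $K$ of mean $L\tau$, and then independent edges $e_1,\dots,e_K$ with probabilities $w_e/\tau$. The number $k_e$ of draws of $e$ is Poisson of mean $Lw_e$, and these numbers are independent. Put
$$\Pi=N_{e_K}\cdots N_{e_1},\qquad Vx=n^{-1/2}\,\mathbf 1\otimes x,\qquad \widetilde R=V^*\Pi V.$$
The map $V$ is an isometry, so repeated use of (15) gives
$$\|\widetilde Ry-x\|^2\le\|\Pi Vy-Vx\|^2\le\|y-x\|^2+\frac1n\sum_ek_e\,x^*M_ex.$$
Thus $\widetilde R$ is a residual for $\frac1n\sum_ek_eM_e$.

By (16) and induction, $\mathbb E[\Pi\Pi^*\mid K]\preceq\Psi^K(I)\otimes I$, where
$$\Psi(D)=(1-1/\tau)D+SDS^*/\tau.$$
Averaging over $K$ gives $\mathbb E\,\Psi^K(I)=\mathbb E\,S^N(S^*)^N$, with $N$ Poisson of mean $L$. The matrix $S^N(S^*)^N$ is a diagonal projection of rank $(n-N)_+$. Therefore
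$$\mathbb E\,\widetilde R\widetilde R^*\preceq V^*(\mathbb E\,\Pi\Pi^*)V\preceq\rho_n(L)I.$$

It remains to remove the repetitions. Put $e$ in $\mathcal C_0$ if $k_e\ge1$. If $k_e=0$, put it in $\mathcal C_0$ independently with probability $1-(1-Lw_e)\mathrm e^{Lw_e}\in[0,1]$. Then $\mathcal C_0$ has the required law, and $\mathbb E[k_e\mid\mathcal C_0]=\mathbf 1_{\{e\in\mathcal C_0\}}$.

By Lemma II.1(c), the matrix $R_0=\mathbb E[\widetilde R\mid\mathcal C_0]$ is a residual for $\frac1n\sum_{e\in\mathcal C_0}M_e$. Finally, $R_0R_0^*\preceq\mathbb E[\widetilde R\widetilde R^*\mid\mathcal C_0]$, which proves (7). ∎

### C. Proof of Lemma II.2

Write $A=UU^*$ and $P=I-A$. Since $P^2\preceq I-A$, the Woodbury identity gives
$$\begin{aligned}
Q_A&=PZ^{1/2}\big(I-Z^{1/2}P^2Z^{1/2}\big)^{-1}Z^{1/2}P\\
&\preceq PZ^{1/2}\big(I-Z+Z^{1/2}UU^*Z^{1/2}\big)^{-1}Z^{1/2}P\\
&=P\big[Q-QU(I+U^*QU)^{-1}U^*Q\big]P.
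\end{aligned} \tag{17}$$

Choose $U=A^{1/2}O$, with $O$ unitary, so that $U^*QU=\operatorname{diag}(q_1,\dots,q_d)$. Then $q_j\ge0$ and $\sum_jq_j=\operatorname{tr}AQ$. Let $u_j$ be the columns of $U$, and put
$$A^{(j)}=u_ju_j^*\preceq A,\qquad P_j=I-A^{(j)},\qquad y_j=Qu_j-q_ju_j.$$
Since $u_i^*Qu_j=q_j\delta_{ij}$, we have $PQu_j=P_jQu_j=y_j$. Applying (17) to $A$ and to each $A^{(j)}$ therefore gives
$$Q_A\preceq PQP-\sum_j\frac{y_jy_j^*}{1+q_j},\qquad Q_{A^{(j)}}\preceq P_jQP_j-\frac{y_jy_j^*}{1+q_j}.$$
Direct expansion shows that
$$q_j(P_jQP_j-Q)=y_jy_j^*-Qu_ju_j^*Q.$$
Hence the left side of (9) is at most
$$PQP-Q-\sum_jQu_ju_j^*Q+\sum_j\Big(-\frac1{1+q_j}+1-\frac{q_j}{1+q_j}\Big)y_jy_j^*.$$
The last sum vanishes, and the remaining terms equal $\Gamma_A(Q)$. ∎

### D. Proof of Lemma II.3

Call a finite schedule *good at time* $t\in[0,T]$ if all its purchases are made by time $t$, and its cost plus the resulting value $\Phi(t)$ is at most $\Phi_0+bt$. The empty schedule is good at time $0$. A good schedule has at most $(\Phi_0+bT)/c_0$ purchases.

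Among the schedules that are good at some time, choose one with the most purchases. By continuity, there is a last time $t^*$ at which it is good. No purchase is profitable at $t^*$, because appending one would give a longer good schedule. Thus $\dot\Phi(t^*)<b$. If $t^*<T$, the schedule would remain good slightly after $t^*$. Hence $t^*=T$. ∎

### E. Proof of Proposition III.1

Assume the normalized case, and fix costs $c_e>0$ and a number $\epsilon>0$. Put $A_e=M_e/n$ and $a_e=nw_e$, so that $\sum_ea_eA_e=I$.

**Step 1: the weight matrix.** Define
$$\mathcal T(X)=\sum_ea_eA_eXA_e,\qquad B=\sum_ec_ea_eA_e,\qquad \mathcal P_u=\mathrm e^{-u}\sum_{k\ge0}\frac{u^k}{k!}\mathcal T^k.$$
The map $\mathcal T$ is positive and is self-adjoint for the trace pairing. It does not increase the trace of a positive semidefinite matrix, because $\sum_ea_eA_e^2\preceq I$. For $0\le t\le T$, let
$$W_t=\epsilon\,\mathcal P_{T-t}(I)+\int_0^{T-t}\mathcal P_u(B)\,du.$$
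Then
$$\dot W=W-\mathcal T(W)-B,\qquad W_t\succeq\epsilon\,\mathrm e^{-T}I,\qquad \operatorname{tr}W_t\le\epsilon d+T\sum_ec_ew_er_e. \tag{18}$$
Note that $W_t$ is deterministic.

**Step 2: the process.** The state is a pair $(\mathcal C,R)$. It starts from the pair $(\mathcal C_0,R_0)$ of Proposition II.1. Between purchases it evolves by
$$\dot R=-HR,\qquad H=\sum_{e\in\mathcal C}a_eA_e.$$
A purchase consists of an edge $e\notin\mathcal C$ and a matrix $0\preceq A\preceq A_e$. It costs $c_e$, adds $e$ to $\mathcal C$, and replaces $R$ by $(I-A)R$. By Lemma II.1(a), (b) and (d), at every time $t$,
$$R\text{ is a residual for }\sum_{e\in\mathcal C}(1+ta_e)A_e. \tag{19}$$

Put $Z=\mathrm e^tRR^*/(1+s)$. If $Z\prec I$, define $Q=h(Z)$ and $\Phi=\operatorname{tr}(W_tQ)$. Otherwise set $\Phi=\infty$. Since $W_t\succ0$, the function $\Phi$ has the continuity required in Lemma II.3. Since $\|R_0\|\le1$, we have
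$$\Phi_0\le s^{-1}\operatorname{tr}(W_0R_0R_0^*).$$

**Step 3: the derivative.** Between purchases, $\dot Z=Z-HZ-ZH$ and $\dot Q=(I+Q)\dot Z(I+Q)$. Writing $\Gamma_e=\Gamma_{A_e}(Q)$, we obtain
$$\dot Q=Q+Q^2-HQ-QH-2QHQ\ \preceq\ Q+Q^2+\sum_{e\in\mathcal C}a_e\Gamma_e.$$
The sum of $a_e\Gamma_e$ over all edges equals $\mathcal T(Q)-2Q-Q^2$. Hence
$$\dot Q\preceq\mathcal T(Q)-Q-\sum_{e\notin\mathcal C}a_e\Gamma_e. \tag{20}$$

Suppose that no purchase is profitable, and let $e\notin\mathcal C$. Then $-\operatorname{tr}W_t(Q_A-Q)\le c_e$ whenever $0\preceq A\preceq A_e$. Apply this to $A_e$ and to its pieces from Lemma II.2, with weights $1$ and $q_j$. By (9),
$$-\operatorname{tr}(W_t\Gamma_e)\le c_e(1+\operatorname{tr}A_eQ).$$
Combining this with (18) and (20) gives
$$\begin{aligned}
\dot\Phi&\le\operatorname{tr}\big[(W_t-\mathcal T(W_t)-B)Q\big]+\operatorname{tr}\big[W_t(\mathcal T(Q)-Q)\big]+c\cdot a+\operatorname{tr}BQ\\
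&=c\cdot a=n\,c\cdot w.
\end{aligned} \tag{21}$$

**Step 4: the cost.** Apply Lemma II.3 with $b=n\,c\cdot w+\epsilon$. At time $T$ we have $Z\prec I$, so
$$\|R\|<\sqrt{(1+s)\mathrm e^{-T}}=\frac{n-m}{n+m}.$$
By (19) and Lemma II.1(e), the final set $\mathcal C$ satisfies (10). Its cost is at most
$$c(\mathcal C_0)+(n\,c\cdot w+\epsilon)T+s^{-1}\operatorname{tr}(W_0R_0R_0^*).$$

Let $\xi_e$ denote the right side of (11). By (7) and (18), the expectation of this bound is at most
$$c\cdot\xi+\epsilon\big(T+d\rho_n(L)/s\big).$$
There are finitely many sets, so we may let $\epsilon\to0$. Thus, for every $c>0$, some set satisfying (10) costs at most $c\cdot\xi$. By continuity, the same holds for every $c\ge0$.

**Step 5: duality.** Let $\mathcal K$ be the convex hull of the indicator vectors of the sets satisfying (10). If $\xi$ were outside the closed convex set $\mathcal K+\mathbb R_{\ge0}^{\mathcal E}$, then a separating hyperplane would give costs $c\ge0$ contradicting Step 4. Hence $\xi$ dominates a point of $\mathcal K$, which is the assertion. ∎

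### F. Proofs of Theorem III.1 and Corollary III.1

Take $n=2$, $m=3/2$ and $s=1$, so that $T=\ln98<4.6$. Put $\ell=\ln r$ and $L=\ell+\ln(1+\ell)+3$. Then $\alpha(r)=L+17$. Since $L\le2\ell+3$,
$$r\rho_2(L)=\frac{1+L/2}{(1+\ell)\,\mathrm e^3}\le\frac5{2\mathrm e^3}<\frac18,\qquad L+2T+Tr\rho_2(L)<\alpha(r). \tag{22}$$

Let $w$ be a fractional cover with $w_e\le1/\alpha(r)$ for all $e$. Then $Lw_e\le1$ and $1+2Tw_e\le3/2$. Thus Proposition III.1 applies, and (10) implies $\sum_{e\in\mathcal C}M_e\succeq I$.

For the theorem, take $w=p/\alpha(r)$. By (11) and (22), we have $\mathbb P\{e\in\mathcal C\}\le p_e$. Adding missing edges with suitable probabilities makes these marginals exact and preserves the cover.

For part (a) of the corollary, replace $e$ by $\lfloor\alpha(r)w_e\rfloor$ copies with probability $1$, and one copy whose probability is the fractional part of $\alpha(r)w_e$. Then apply the theorem.

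For (b), use the parameters above with $r=\bar r$. Split each edge into parallel copies of weight at most $1/\alpha(\bar r)$, which changes neither $\Sigma$ nor $r_e$. By (11) and (22), the expected cost is at most $\alpha(\bar r)\,c\cdot w$.

Part (c) is the case of unit costs, because $\sum_ew_er_e=d$. ∎

### G. Proof of Theorem III.2

Assume the normalized case. Put
$$\beta=1-\mathrm e^{-\theta},\qquad T=\frac{\theta m+\ln(1+1/\epsilon)}\beta,$$
and fix $\delta>0$. The state is a matrix $Y$, initially $0$, which stays constant between purchases. A purchase adds some $M_e$ to $Y$ at unit cost. Define
$$Z=\frac\epsilon{1+\epsilon}\exp(\beta tI-\theta Y),\qquad Q=h(Z),\qquad \Phi=\beta(T-t+\delta)\operatorname{tr}Q,$$
with $\Phi=\infty$ unless $Z\prec I$. Then $\Phi_0=\beta(T+\delta)\epsilon d$ and $\dot Q=\beta(Q+Q^2)$.

We use the generalized Golden–Thompson inequality [24, Section IX.3]. It states that, for Hermitian $X,X'$ and integers $k\ge1$,
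$$\operatorname{tr}\mathrm e^{k(X+X')}\le\operatorname{tr}\big(\mathrm e^{X/2}\mathrm e^{X'}\mathrm e^{X/2}\big)^k.$$
Let $Q'$ be the value of $Q$ after buying $e$, and put $U=\sqrt\beta\,Z^{1/2}M_e^{1/2}$. Use $\mathrm e^{-\theta M_e}\preceq I-\beta M_e$ and sum over $k\ge1$. Together with the Woodbury identity, this gives
$$\begin{aligned}
\operatorname{tr}Q'&\le\operatorname{tr}h(Z-UU^*)\\
&=\operatorname{tr}Q-\operatorname{tr}\big[(I+U^*(I+Q)U)^{-1}U^*(I+Q)^2U\big]\\
&\le\operatorname{tr}Q-\frac{\beta\operatorname{tr}M_e(Q+Q^2)}{1+\beta\operatorname{tr}M_eQ}.
\end{aligned}$$

If no purchase is profitable, then for every $e$,
$$\beta^2(T-t+\delta)\operatorname{tr}M_e(Q+Q^2)<1+\beta\operatorname{tr}M_eQ.$$
Summing with weights $w_e$ yields
$$\dot\Phi=\beta^2(T-t+\delta)\operatorname{tr}(Q+Q^2)-\beta\operatorname{tr}Q<\tau.$$
By Lemma II.3, at most $\tau T+\beta(T+\delta)\epsilon d$ purchases achieve $Z\prec I$ at time $T$. That condition is equivalent to $Y\succ mI$. The number of purchases is an integer, so letting $\delta\to0$ proves (12). ∎

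### H. Proof of Theorem III.3

**Part (a).** Put
$$k=\lfloor\ln r-\ln\ln\ln r-5\rfloor,\qquad q=k^{-2},\qquad d=\lfloor rk^2/2\rfloor.$$
Take $k^6$ random subsets of $\{1,\dots,d\}$, with each incidence present independently with probability $q$. Let $M_e$ be $1-1/k$ times the diagonal projection onto the subset $e$. Every cover must then hit each vertex at least twice.

By Chernoff's bound, a given subset has more than $r$ elements with probability at most $\mathrm e^{-r/6}$. A given vertex has degree below $(1-1/k)k^4$ with probability at most $\mathrm e^{-k^2/2}$. With probability tending to one, neither event occurs anywhere. In that case all traces are at most $r$, and uniform weights give $\mathrm{cov}_f\le k^2(1-1/k)^{-2}$.

Fix an integer vector $z\ge0$ of total weight $K=k^3$, and let $j$ of its entries equal $1$. Its support has size at most $(K+j)/2$. A given vertex is therefore hit at most once with probability at least
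$$\begin{aligned}
(1-q)^{(K+j)/2}(1+jq)&\ge(1-q)^K\Big(1+\frac{q(K-j)}2\Big)(1+jq)\\
&\ge(1-q)^K\,\frac{qK}2\ \ge\ \frac{k\,\mathrm e^{-k}}4.
\end{aligned}$$
The vertices are independent. Also $d\ge rk^2/3$ and $r\,\mathrm e^{-k}\ge\mathrm e^5\ln k$. Hence $z$ is a cover with probability at most $\exp(-12K\ln k)$.

There are at most $\exp(6K\ln k)$ such vectors, so $\mathrm{cov}>k^3$ with probability tending to one. This proves $g(r)\ge k(1-1/k)^2\ge k-2$.

**Part (b).** The upper bound follows from (13) with $m=1$ and $d\le r\tau$.

For the lower bound, fix a small $\delta>0$ and a large integer $\Lambda$. Put $m=(1-\delta)/r$, and fix $1<\lambda<(1+\sqrt m)^2$. Take $\Lambda d$ independent real Gaussian vectors $x_e$ with covariance $I/d$, and let
$$M_e=r\,x_ex_e^*/\|x_e\|^2.$$
By standard Gaussian estimates [25], with probability tending to one as $d\to\infty$, all $\|x_e\|^2$ lie in $[1-\delta,1+\delta]$ and $\sum_ex_ex_e^*\succeq(\sqrt\Lambda-2)^2I$. On this event,
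$$\mathrm{cov}_f\le\frac{(1+\delta)\Lambda d}{r(\sqrt\Lambda-2)^2}, \tag{23}$$
and every cover $z$ satisfies $Y_z:=\sum_ez_ex_ex_e^*\succeq mI$.

Fix $z$ of total weight $K=\lfloor\lambda d\rfloor$, and consider the convex, nonincreasing function $f(Y)=\operatorname{tr}(mI-Y)_+$. We can generate $Y_z$ by drawing $z_e$ independent Gaussian vectors for each $e$, and choosing one of them uniformly as $x_e$. Conditionally on all the vectors drawn, the mean of $Y_z$ is a Wishart matrix with $K$ terms.

The limiting spectral law of this Wishart matrix has lower edge $(\sqrt\lambda-1)^2<m$ [26]. Jensen's inequality therefore gives $\mathbb Ef(Y_z)\ge\kappa d$ for large $d$, where $\kappa>0$ does not depend on $z$ or $d$.

Obtain $z'$ from $z$ by setting the entries larger than $\sqrt d$ to zero. The matrix $Y_z-Y_{z'}\succeq0$ has rank at most $\lambda\sqrt d$, so eigenvalue interlacing gives
$$f(Y_z)\le f(Y_{z'})\le f(Y_z)+m\lambda\sqrt d.$$

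Now $f(XX^*)$ is a sum of $d$ terms, each a $2\sqrt m$-Lipschitz function of a singular value of $X$. It is therefore $2\sqrt{md}$-Lipschitz in the Frobenius norm. Consequently, $f(Y_{z'})$ is $2\sqrt m\,d^{1/4}$-Lipschitz in the underlying standard Gaussian entries. Gaussian concentration [25] gives, for large $d$,
$$\mathbb P\{Y_z\succeq mI\}\le\mathbb P\{f(Y_{z'})\le\kappa d/2\}\le\exp\big(-\kappa^2d^{3/2}/(32m)\big).$$

There are at most $2^{\Lambda d+K}$ choices of $z$, so $\mathrm{cov}>K$ with probability tending to one. Compare this with (23), and let $\Lambda\to\infty$, $\lambda\uparrow(1+\sqrt m)^2$ and $\delta\to0$. We obtain
$$g(r)\ge r(1+r^{-1/2})^2=(1+\sqrt r)^2.$$
∎

### I. Proof of Theorem IV.1

Restrict to the range of $F$, and conjugate by $F^{-1/2}$ to obtain a quantum hypergraph with traces at most $r$. Split each edge into $\lceil\alpha(r)w_e\rceil$ equal copies, and normalize. If $c\cdot w=0$, take all the copies. Otherwise scale the costs so that $c\cdot w=1$.

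We follow Appendix E, with the parameters of Appendix F and with $\epsilon=1/d$. The matrices $W_t$ are computed by diagonalizing $\mathcal T$. They satisfy $\operatorname{tr}W_t\le1+Tr=O(d)$.

**The initial residual.** Sample $\mathcal C_0$, and put $Y=\frac12\sum_{e\in\mathcal C_0}M_e$ and $J=(I+Y)^{-1}$. If $Y\succ0$, optimizing over $x$ shows that (5) is equivalent to
$$R^*R+(I-R)^*Y^{-1}(I-R)\preceq I.$$
Completing the square turns this into $(R-J)^*(I-J)^{-1}(R-J)\preceq I-J$. Thus the residuals for $Y$ are exactly the matrices
$$J+(I-J)^{1/2}X(I-J)^{1/2},\qquad\|X\|\le1.$$
The same description holds for singular $Y$, by taking limits of $Y+\eta I$ as $\eta\to0$.

The function $\operatorname{tr}(W_0RR^*)$ is a convex quadratic in $X$ with an $O(d)$-Lipschitz gradient. Projected gradient descent minimizes it within additive error $1$ in $O(d^2)$ steps, where each projection truncates singular values at $1$. Take the result as $R_0$. By (7) and (22),
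$$\mathbb E\,\Phi_0\le1+(1+T)/8.$$

**The purchases.** Divide $[0,T]$ into equal steps of length at most $\eta_0d^{-7}$, where $\eta_0$ is a small absolute constant. At each grid point, test the $d+1$ purchases of Lemma II.2 for every unbought edge. Make a profitable one if there is one, and repeat until none is profitable. Each edge is bought at most once. The proof of (21) uses only these tests, so afterwards $\dot\Phi\le2$.

We show by induction that, at each grid time $t$, the cost of the purchases plus $\Phi$ is at most $\Phi_0+3t$. This invariant gives $\Phi=O(d)$, and then (18) gives $\|Q\|=O(d^2)$.

Since $\|H\|\le1$, we have $\|\dot Q\|\le3(1+\|Q\|)^2$. Thus $\|Q\|$ remains $O(d^2)$ during the next step, and $\|\ddot Q\|=O(d^6)$. The trace norms of $W$, $\dot W$ and $\ddot W$ are $O(d)$, so $|\ddot\Phi|=O(d^7)$. For sufficiently small $\eta_0$, it follows that $\dot\Phi\le3$ throughout the step. This preserves the invariant.

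At time $T$ the potential is finite, so the output is a cover, as in Appendices E and F. Its expected cost is at most
$$L+3T+1+(1+T)/8<L+17=\alpha(r).$$
∎
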